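# REPEATED USE OF THE SQUARE ROOT LAW BOOTSTRAP: A CAUCHY LIMIT FOR POPULATIONS WITH INVERSE SQUARE TAILS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask what becomes of a population when the smoothed bootstrap with bandwidths $h/f^{1/2}(X_i)$ is applied repeatedly to its own output. Take a smooth positive density whose two tails behave like $a/(\pi x^2)$, a small fixed $h$, and a smooth, rapidly decreasing kernel that satisfies a stability condition, as the normal kernel does. We prove that the ideal procedure, in which the density of each generation is known, turns every such population into a Cauchy distribution, on a time scale of $h^{-4}$ generations. For a compactly supported kernel the limit has scale $a$. For the normal kernel the scale after $m$ generations is asymptotically $2\pi h^2\log m$. Repeated addition of symmetric noise can therefore shrink the interquartile range by an arbitrarily large factor. The Cauchy approximation also holds for samples of size $n$ with estimated bandwidths, if $m\to\infty$ and $m$ is at most a small multiple of $\log n$.

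*Some key words:* Cauchy distribution; Distribution function estimator; Iterated resampling; Smoothed bootstrap; Square root law; Variable bandwidth

*AMS Subject classification:* Primary 62G09, Secondary 62G07, 60F05

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with density $f$, let $K$ be a distribution function (df) with symmetric density $k$, and write $k_s(u)=k(u/s)/s$. Janssen, Swanepoel & Veraverbeke (2007) used the square root law of Abramson (1982) to construct the df estimator

$$\widehat F_{n,h,g}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\widehat f_g^{\,1/2}(X_i)\Big),\qquad \widehat f_g(x)=\frac1n\sum_{i=1}^nk_g(x-X_i).\tag{1.1}$$

Their motivation was the smoothed bootstrap, since it is easy to sample from (1.1). In the ideal version of this bootstrap, a variable $X$ with density $f$ is replaced by $X+hZ/f^{1/2}(X)$, where $Z$ has df $K$ and is independent of $X$. The new density is

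$$Tf(y)=\int_{\{f>0\}}f(x)\,k_{h/\sqrt{f(x)}}(y-x)\,dx.\tag{1.2}$$

Much is known about one application of this nonlinear map. For suitably localized versions there is the expansion

$$Tf\sim f+\sum_{j\ge2}\frac{h^{2j}\mu_{2j}(k)}{(2j)!}\,(f^{1-j})^{(2j)},\qquad \mu_j(k)=\int u^jk(u)\,du.\tag{1.3}$$

See Hall (1990), Jones, McKay & Hu (1994) and Giné & Sang (2010). The last paper also gives uniform rates with estimated bandwidths. Without localization, light tails can spoil the bias reduction (Terrell & Scott, 1992; Hall, 1992).

Kernel estimators have also been fed their own output. Kazdan *et al.* (2024) study this as an instance of model collapse. Hilbert (2026) and Christensen *et al.* (2026) study predictive resampling, in which new draws are appended to the data. These schemes do not use the square root law. With a constant bandwidth $h$ the ideal iteration is repeated convolution. The population then changes after about $h^{-2}$ generations and becomes normal, with spread of order $h\sqrt m$ after $m$ generations.

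In the present paper we study the sequence

$$f_0=f,\qquad f_{m+1}=Tf_m,$$

which does not seem to have been considered before. Expansion (1.3) cannot determine its behaviour, because errors may be amplified from one generation to the next and the bandwidths are unbounded.

In Section 2 we show that, for a light-tailed population with support of infinite measure, the tail index tends to the Cauchy value 1. Our main result concerns smooth positive densities with equal inverse square tails, stable kernels and small $h$. It says that the whole density becomes Cauchy, with no assumption that it starts near a Cauchy density. Section 3 determines the scale. Section 4 returns to the estimator (1.1), for up to a multiple of $\log n$ generations. Section 5 contains the proofs.

## 2. ASYMPTOTIC BEHAVIOUR OF TAILS AND SHAPE

We begin with the tails.

**Theorem 1.** Assume

(C1) $k$ is a symmetric, infinitely differentiable density, and $k$ and all its derivatives decrease faster than every power of $|u|$.

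Put $\alpha_m=2^m/(2^m-1)$. For every $h>0$ and $m\ge1$:

(a) if $\{f>0\}$ has infinite Lebesgue measure, then $\int|x|^sf_m(x)dx=\infty$ for $s>\alpha_m$;

(b) if $f$ has moments of all orders, then $\int|x|^sf_m(x)dx<\infty$ for $0<s<\alpha_m$.

For a normal population the critical moment orders are thus $2,4/3,8/7,\dots$. This points to the Cauchy densities

$$\gamma_{\mu,a}(x)=\frac{a}{\pi\{a^2+(x-\mu)^2\}}.$$

So does (1.3), since every correction term vanishes when $1/f$ is quadratic. To state the main result we need two further conditions, in which $\mathcal F$ denotes the Fourier transform.

(C2) The function $\ell(u)=\frac32k(u)+\frac12uk'(u)$ satisfies $|\mathcal F\ell(\xi)|<1$ for $\xi\ne0$.

(C3) $f$ is positive, $1/f$ has a locally absolutely continuous derivative, and for some $a>0$,
$$\int\{(1/f)''(x)-2\pi/a\}^2dx<\infty.$$

The linearization of $T$ at a constant function is convolution with a rescaling of $\ell$, so (C2) is a stability condition of von Neumann type. It holds for the normal kernel, for which $\mathcal F\ell(\xi)=(1+\xi^2/2)e^{-\xi^2/2}$. It also holds for sufficiently wide smooth truncations of that kernel, as noted after Lemma 3.

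Condition (C3) allows any smooth positive shape on a bounded interval. It implies $f(x)=a(\pi x^2)^{-1}\{1+O(|x|^{-1/2})\}$ as $|x|\to\infty$. Hence the centre

$$\mu=\lim_{R\to\infty}\int_{-R}^Rxf(x)dx$$

exists and is equivariant under shifts. Define

$$a_0=a,\qquad a_{m+1}=E\big|a_m+h\sqrt{\pi a_m}\,Z\big|,\qquad \Delta_m=\sup_x\Big|\frac{f_m(x)}{\gamma_{\mu,a_m}(x)}-1\Big|.\tag{2.1}$$

**Theorem 2.** Assume (C1)–(C3). There are positive constants $h_0,c,C$ depending only on $f$ and $k$, and constants $C_s$ depending also on $s$, such that for $0<h\le h_0$:

(a) $\Delta_m\to0$ as $m\to\infty$;

(b) $\Delta_m\le Ce^{-cmh^4}+C_sh^s$ for all $m\ge0$ and $s>0$;

(c) $\int|f_m-f|\le C(mh^4)^{1/2}$ for all $m\ge0$.

Parts (b) and (c) identify the time scale. As $h\to0$, the population is asymptotically unchanged if $mh^4\to0$ and asymptotically Cauchy if $mh^4\to\infty$.

The proof is guided by a formal calculation. Keeping only the first correction in (1.3) and rescaling time gives $\partial_tv=-v^2v''''$ for $v=1/f$. Along this equation,

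$$\frac d{dt}\int(v''-2\pi/a)^2=-2\int v^2(v'''')^2.$$

Energies of this kind are used for related equations in crystal growth (Gao, Liu & Lu, 2017). We use neither the differential equation nor (1.3). We show directly that the integral in (C3) contracts under $T$, apart from a small contribution from the tails of $k$.

**Remark 1.** Densities with lighter tails, such as the normal, do not satisfy (C3). For them we prove only Theorem 1, and convergence of the shape remains open.

## 3. THE SCALE OF THE LIMIT

The eventual scale depends on the support of the kernel.

**Theorem 3.** Assume (C1)–(C3). The constants of Theorem 2 can be chosen so that, for each fixed $h\le h_0$:

(a) if $k$ has compact support, then $a_m=a$ and $\Delta_m\le Ce^{-cmh^4}$ for all $m$;

(b) if $k$ has unbounded support, then $a_m\to\infty$, more slowly than every positive power of $m$;

(c) if $k$ is standard normal, then $a_m\sim2\pi h^2\log m$.

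In case (c), if $Y_m$ has density $f_m$, the law of $Y_m/(2\pi h^2\log m)$ converges in total variation to the standard Cauchy law. The normalization does not involve the initial density.

**Remark 2.** The limit $\gamma_{\mu,a}$ in case (a) is also the limit law of the sample mean from $f$. Indeed, $f-\gamma_{\mu,a}=O(|x|^{-5/2})$ has zero integral and zero first moment, so the characteristic function of $f$ is $e^{i\mu t-a|t|}+o(|t|)$. Repeated smoothing and averaging lead to the same distribution.

## 4. ILLUSTRATION: GENERATIONS OF BOOTSTRAP SAMPLES

Start with a sample of size $n$ from $f$ and repeat the following steps:

1. Compute $\widehat f_g$ from the current sample.
2. Draw $X_1^*,\dots,X_n^*$ with replacement from that sample, and independent $Z_1,\dots,Z_n$ from $K$.
3. Replace the sample by the values $X_i^*+hZ_i/\widehat f_g^{\,1/2}(X_i^*)$.

Let $f_m^*$ be the random density from which generation $m$ is drawn. Thus $f_0^*=f$, and $f_{m+1}^*$ is the derivative of (1.1) computed from generation $m$.

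**Theorem 4.** Assume (C1)–(C3) and $k(0)>0$, and fix $h\le h_0$. There are constants $B$ and $C$ such that, for all $m$, $n$ and $1/n\le g\le1$,

$$E\int|f_m^*-f_m|\le CB^m\{g+(ng)^{-1/2}\}^{1/2}.$$

In particular, if $g=n^{-\alpha}$ with $0<\alpha<1$, there is $c_0>0$ such that

$$E\int|f_m^*-\gamma_{\mu,a_m}|\to0\qquad\text{whenever } m\to\infty\text{ and }m\le c_0\log n.$$

As an example, let $f=(1-\delta)\phi+\delta\gamma_{0,1}$, where $\phi$ is the standard normal density and $0<\delta<1$. Condition (C3) holds with $a=\delta$ and $\mu=0$. For small $h$ and a compactly supported kernel satisfying (C1) and (C2), $f_m$ converges to $\gamma_{0,\delta}$. For the normal kernel the same limit is obtained with $m=\lfloor h^{-5}\rfloor$ and $h\to0$, because then $a_m\to a$.

When $\delta=0.01$, the interquartile range falls from about $1.35$ to $0.02$, although every step adds symmetric noise. This does not contradict Jensen's inequality, since the population has no mean. By Theorem 4 the effect also occurs with estimated bandwidths, though our bound guarantees it only for very large samples.

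## 5. PROOFS

### 5.1 Proof of Theorem 1

Put $\alpha_0=\infty$ and $q_m=1/(1+\alpha_m)$, so that $q_0=0$ and $1-\alpha_{m+1}/2=q_m$. For a density $p$ and $0<q<1$, Hölder's inequality shows that

$$\int|x|^sp(x)dx<\infty\ \text{ for some }s>1/q-1\quad\Longrightarrow\quad\int p^q<\infty.\tag{5.1}$$

Take $q=q_{m+1}$. The reverse Minkowski inequality, applied to (1.2) with $\|k_s\|_q=s^{1/q-1}\|k\|_q$, gives

$$\|f_{m+1}\|_q\ge h^{\alpha_{m+1}}\|k\|_q\int_{\{f_m>0\}}f_m^{q_m}.$$

Under the assumption of (a), induction yields $\int f_m^{q_m}=\infty$ for all $m\ge1$. Now (5.1) proves (a).

For (b), suppose that $f_m$ has all moments of order below $\alpha_m$, and let $0<s<\alpha_{m+1}$. Then $\int f_m^{1-s/2}<\infty$ by (5.1), and

$$\int|x|^sf_{m+1}\le2^s\Big\{\int|x|^sf_m+h^sE|Z|^s\int f_m^{1-s/2}\Big\}<\infty.$$

Induction completes the proof. ∎

### 5.2 Preliminary lemmas

Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\mathbb R)$, and put $\langle x\rangle=(1+x^2)^{1/2}$. We standardize a density satisfying (C3) by setting

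$$v(x)=\frac1{\pi af(\mu+ax)},\qquad \varepsilon=h\sqrt{\pi/a},\qquad \sigma=\varepsilon\sqrt v.$$

The density $\gamma_{\mu,a}$ corresponds to $v=1+x^2$, and

$$\pi a\,Tf(\mu+ay)=S_kv(y):=\int\frac{k_{\sigma(x)}(y-x)}{v(x)}dx.$$

For $M\ge1$, let $\mathcal V_M$ consist of the positive functions $v$ with locally absolutely continuous derivative such that

$$e(v):=\|v''-2\|\le M,\qquad\int\frac{dx}{v(x)}=\pi,\qquad\lim_{R\to\infty}\int_{-R}^R\frac{x\,dx}{v(x)}=0.$$

Until the end of Section 5.4, the positive constants $c,C$ depend only on $M$ and $k$, and $\varepsilon$ is below a threshold depending only on $M$ and $k$.

We also use the norm $\|u\|_*=\sum_{j=0}^2\|\langle x\rangle^ju^{(j)}\|$. Sobolev's inequality gives $\sup(|u|+\langle x\rangle|u'|)\le C\|u\|_*$. Hence $\|u_1u_2\|_*\le C\|u_1\|_*\|u_2\|_*$. A geometric series then gives $\|(1+u)^{-1}-1\|_*\le C\|u\|_*$ when $\|u\|_*$ is small.

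**Lemma 1.** Let $v\in\mathcal V_M$.

(a) We have $c\langle x\rangle^2\le v(x)\le C\langle x\rangle^2$, $|\sigma'|\le C\varepsilon$ and $\|v/\langle x\rangle^2-1\|_*\le Ce(v)$.

(b) For any kernel satisfying (C1), $\int S_kv=\pi$ and $\lim_{R\to\infty}\int_{-R}^RyS_kv(y)dy=0$.

*Proof.* (a) Put $e=e(v)$. Since $v\to\infty$ at $\pm\infty$, it attains a minimum $v_0>0$ at some $x_0$. Write

$$v(x_0+x)=v_0+x^2+U(x),\qquad U(0)=U'(0)=0.$$

The Cauchy–Schwarz and Hardy inequalities give

$$|U(x)|\le e|x|^{3/2},\qquad\|U/x^2\|+\|U'/x\|\le Ce.\tag{5.2}$$

From $\pi\ge\int(v_0+x^2+M|x|^{3/2})^{-1}dx$ we get $v_0\ge c$. Also $v(x_0+x)\ge v_0$ everywhere, and $v(x_0+x)\ge v_0+x^2/2$ for $|x|\ge4M^2$. Thus $v(x_0+x)\ge c(v_0+x^2)$, and $\int1/v=\pi$ forces $v_0\le C$. It follows that

$$\Big|\frac1{v(x_0+x)}-\frac1{v_0+x^2}\Big|\le Ce\langle x\rangle^{-5/2}.$$

Integrating this difference against $1$ and against $x$ gives $|v_0-1|\le Ce$ and $|x_0|\le Ce$. Finally,

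$$v(x)-\langle x\rangle^2=v_0-1+x_0^2-2x_0x+U(x-x_0).$$

With (5.2), this proves the bound on the $*$-norm. That bound implies $v\le C\langle x\rangle^2$ and $|v'|\le C\langle x\rangle$, and (a) follows.

(b) The total mass is clear. Put $G(u,\nu)=\nu^{-1}k_{\varepsilon\sqrt\nu}(u)$, so that $\partial_\nu G=-\nu^{-2}\ell_{\varepsilon\sqrt\nu}(u)$. By symmetry,

$$S_kv(y)-S_kv(-y)=\int\{G(y-x,v(x))-G(y-x,v(-x))\}dx.$$

The integral over $y$ of $|y|$ times the absolute value of the integrand is $O(|v(x)-v(-x)|\langle x\rangle^{-3})=O(\langle x\rangle^{-3/2})$. Fubini's theorem therefore gives

$$\int y\{S_kv(y)-S_kv(-y)\}dy=\int x\{1/v(x)-1/v(-x)\}dx=0.\qquad∎$$

We next truncate the kernel. Fix a smooth even $\chi$ with $0\le\chi\le1$, equal to 1 on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put

$$N=\varepsilon^{-1/20},\qquad I=[-3N,3N],\qquad\bar k(u)=\frac{k(u)\chi(u/N)}{\int k(z)\chi(z/N)dz}.$$

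Every seminorm $\sup_u\langle u\rangle^i|(k-\bar k)^{(j)}(u)|$ is $O(\varepsilon^s)$ for every $s$. Let $\bar\ell=\frac32\bar k+\frac12u\bar k'$. For $V\in C(I)$ close to 1, define

$$\Lambda V(t)=\int_IV(s)^{-3/2}\,\bar k\Big(\frac{t-s}{\sqrt{V(s)}}\Big)ds,\qquad\mathcal N(V)=\frac1{\Lambda V},\qquad|t|\le1.$$

The next lemma contains the cancellation on which the proof rests.

**Lemma 2.** Let $\eta=\sup_I|V-1|$, and let $d_j$ be the distance in $C(I)$ from $V$ to the polynomials of degree at most $j$. There is $\eta_0>0$, independent of $N$, such that for $\eta\le\eta_0$,

$$\|\mathcal N(V)-\bar\ell*V\|_{C^2[-1,1]}\le C(\eta d_3+d_2^2).$$

*Proof.* For $\frac12\le\nu\le\frac32$, each partial derivative of $\nu^{-3/2}\bar k(u/\sqrt\nu)$ is $O(\langle u\rangle^{-2})$, uniformly in $N$. Also $\Lambda1=1$. Hence, on a ball of fixed radius about 1, the map $\mathcal N:C(I)\to C^2[-1,1]$ has first and second Fréchet derivatives bounded uniformly in $N$. Differentiation gives $\mathcal N'(1)W=\bar\ell*W$.

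We claim that, for polynomials $Q$ close to 1 with $\deg Q\le2$ and polynomials $W$ with $\deg W\le3$,

$$\mathcal N(Q)=Q,\qquad\mathcal N'(Q)W=W.\tag{5.3}$$

To see this, let $V$ for the moment be a polynomial of degree at most 3, with $\sup_I|V-1|$ below a small absolute constant. By equivalence of norms and scaling, $|V-1|\le\frac12$ and $N|V'|\le\frac12$ on the complex disc $|s|\le3N$. For $|t|\le1$ and $|z|\le N$, the function $s+z\sqrt{V(s)}$ increases on $I$ and takes the value $t$ at one point $s(z)$. Put

$$P_z(s)=(s-t)^2-z^2V(s).$$

For $z\ne0$, the points $s(z)$ and $s(-z)$ are distinct zeros of $P_z$. By Rouché's theorem they are its only zeros in the disc, and they are simple. The substitution $s=s(z)$ gives

$$\Lambda V(t)=\int\frac{\bar k(z)\,dz}{V(s)\{1+zV'(s)/(2\sqrt{V(s)})\}}=\int\frac{2(s-t)}{V(s)P_z'(s)}\,\bar k(z)dz.$$

We symmetrize in $z$ and apply the residue theorem to

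$$\frac{s-t}{V(s)P_z(s)}=\frac1{(s-t)V(s)}+\frac{z^2}{(s-t)P_z(s)}.$$

The result is

$$\Lambda V(t)=\frac1{V(t)}+\int\frac{z^2\bar k(z)}{2\pi i}\oint_{|s|=3N}\frac{ds}{(s-t)P_z(s)}\,dz.\tag{5.4}$$

For $V=Q$, the polynomial $P_z$ has degree exactly 2 and no zeros outside the disc. Expanding the contour to infinity shows that the contour integral vanishes. Its derivative at $Q$ in the direction $W$ is

$$z^2\oint\frac{W(s)\,ds}{(s-t)P_z(s)^2}.$$

This vanishes in the same way, because the integrand is $O(|s|^{-2})$. Thus (5.4) proves (5.3).

Now let $V$ be as in the lemma, and let $Q$ be its best quadratic approximation. Then $\sup_I|Q-1|\le2\eta$. By Taylor's formula and (5.3), for every $W$ of degree at most 3,

$$\mathcal N(V)-\bar\ell*V=\{\mathcal N'(Q)-\mathcal N'(1)\}(V-Q-W)+O(d_2^2).$$

Minimizing over $W$ completes the proof. ∎

Integration by parts gives $\int u^j\ell(u)du=(1-j/2)\mu_j(k)$. Thus $\ell$ has integral 1, vanishing moments of orders 1 to 3, and fourth moment $-\mu_4(k)$. The function

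$$\lambda(t)=\frac16\int_{|t|}^\infty(u-|t|)^3\ell(u)du$$

is twice continuously differentiable and satisfies $\lambda''''=\ell-\delta_0$ as a distribution. Define $\bar\lambda$ from $\bar\ell$ in the same way. It is supported in $[-N,N]$, and it and its first two derivatives are bounded uniformly in $N$.

For $v\in\mathcal V_M$ and a function $J$, put

$$[J]u(y)=\int J(t)u(y+t\sigma(y))dt,\qquad Au(y)=\int_I|u(y+t\sigma(y))|dt.$$

For $t\in I$, the map $y\mapsto y+t\sigma(y)$ has derivative at least $\frac12$ by Lemma 1. That lemma and Minkowski's inequality therefore give

$$\|Au\|\le CN\|u\|,\qquad\frac{\sigma(y+t\sigma(y))}{\sigma(y)}=1+O(N\varepsilon)\quad(t\in I).\tag{5.5}$$

**Lemma 3.** There are $\theta>0$ and $0<\rho<1$, depending only on $k$, such that $J=\bar\ell+\theta\bar\lambda$ satisfies $\|[J]u\|\le\rho\|u\|$ for all $u\in L^2$.

*Proof.* We have $\mathcal F\lambda(\xi)=\{\mathcal F\ell(\xi)-1\}/\xi^4$ and $\mathcal F\lambda(0)=-\mu_4(k)/24$. By (C2), $\mathcal F\lambda$ is negative everywhere. Both transforms are continuous and vanish at infinity, so $\inf\mathcal F\ell>-1$. For small $\theta>0$ it follows that $\sup|\mathcal F(\ell+\theta\lambda)|<1$. Since $J\to\ell+\theta\lambda$ in $L^1$ as $\varepsilon\to0$, we have $\sup|\mathcal FJ|\le\rho_0<1$ for small $\varepsilon$.

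Introduce the coordinate $\tau(x)=\int_0^x ds/\sigma(s)$, which ranges over $\mathbb R$. The map $u\mapsto\sqrt\sigma\,u$ is an isometry from $L^2(dx)$ onto $L^2(d\tau)$. It turns $[J]$ into the integral operator with kernel

$$\{\sigma(x)/\sigma(y)\}^{1/2}J(t),\qquad t=(x-y)/\sigma(y).$$

Compare this with the convolution kernel $J(\tau(x)-\tau(y))$. For $|t|\le2N$, (5.5) gives $\tau(x)-\tau(y)=t+O(N^2\varepsilon)$. As $J$ is uniformly bounded and Lipschitz, the two kernels differ by $O(N^2\varepsilon)$. For $|t|>2N$ both vanish, by monotonicity of $\tau$. Their difference is thus supported where $|\tau(x)-\tau(y)|\le3N$. Plancherel's theorem and Young's inequality bound the norm of $[J]$ by $\rho_0+CN^3\varepsilon$. Take $\rho=(1+\rho_0)/2$. ∎

Since $\mathcal FJ-1=(\mathcal F\bar\ell-1)(1+\theta\xi^{-4})$, the bound $\sup|\mathcal FJ|<1$ also shows that $\bar k$ satisfies (C2) for large $N$.

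### 5.3 The effect of one generation

**Lemma 4.** Let $v\in\mathcal V_M$ and $\bar v=1/S_{\bar k}v$. Then $\bar v\in\mathcal V_M$, and there is a number $D\ge c\varepsilon^2e(v)$ such that

$$e(\bar v)^2\le e(v)^2-cD^2,\qquad\int|1/\bar v-1/v|\le C\varepsilon^2D.$$

*Proof. Step 1: decomposition.* Put $\omega=v''-2$. Let $\mathcal H$ be the Hilbert space of functions $q$ with $q''\in L^2$ and $q/\sigma^2\in L^2$. By the Riesz representation theorem, there is $p\in\mathcal H$ such that

$$(\omega,q'')=(p'',q'')+\theta(p/\sigma^2,q/\sigma^2)\qquad\text{for all }q\in\mathcal H.\tag{5.6}$$

Put

$$b=p'',\qquad w=p/\sigma^2,\qquad\psi=\omega-b,\qquad D^2=\|b\|^2+\|w\|^2.$$

Equation (5.6) gives $\sigma^2\psi''=\theta w$. In particular $\psi,\psi''\in L^2$, so $\psi$ and $\psi'$ vanish at infinity. We may therefore use Hardy's inequalities $\|\psi\|\le2\|x\psi'\|\le\frac43\|x^2\psi''\|$, together with $\|\psi'\|^2\le\|\psi\|\|\psi''\|$. Since $\sigma$ is comparable to $\varepsilon\langle x\rangle$, we obtain

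$$e(v)\le\|b\|+\|\psi\|\le C\varepsilon^{-2}D,\qquad\|\sigma\psi'\|\le C\varepsilon^{-1}D.\tag{5.7}$$

*Step 2: linearization.* Fix $y$ and put $V(t)=v(y+t\sigma(y))/v(y)$. For $|t|\le1$, a point $x$ contributes to $S_{\bar k}v(y+t\sigma(y))$ only if $|x-y|\le\sigma(y)+N\sigma(x)$. Since $|\sigma'|\le C\varepsilon$, this implies $|x-y|\le3N\sigma(y)$. A change of variable then gives

$$\bar v(y+t\sigma(y))=v(y)\,\mathcal N(V)(t),\qquad|t|\le1.$$

Apply Lemma 2 to the value and the second derivative at $t=0$. Regarding $\eta,d_2,d_3$ as functions of $y$, we find

$$\sigma^{-2}\big|\bar v-[\bar\ell]v\big|+\big|\bar v''-[\bar\ell]v''\big|\le C\varepsilon^{-2}(\eta d_3+d_2^2).\tag{5.8}$$

Here $\eta\le CN\varepsilon$ by (5.5), and $V''(t)=\varepsilon^2(2+b+\psi)(y+t\sigma(y))$. Approximate $V''$ in turn by $2\varepsilon^2$, by $\varepsilon^2\{2+\psi(y)\}$, and by $\varepsilon^2\{2+\psi(y)+t\sigma(y)\psi'(y)\}$. Integrating twice gives

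$$\begin{aligned}
d_2&\le CN\varepsilon^2A\omega\le CN^{3/2}\varepsilon^2\sigma^{-1/2}\le CN^{3/2}\varepsilon^{3/2},\\
d_2&\le CN^2\varepsilon^2\{Ab+A(\sigma\psi')\},\\
d_3&\le CN^3\varepsilon^2(Ab+Aw).
\end{aligned}$$

By (5.5) and (5.7), $\|d_2\|\le CN^3\varepsilon D$ and $\|d_3\|\le CN^4\varepsilon^2D$. The $L^2$ norm of the right side of (5.8) is therefore at most

$$C(N^5\varepsilon+N^{9/2}\varepsilon^{1/2})D\le C\varepsilon^{1/4}D.\tag{5.9}$$

*Step 3: the linear terms.* We have $(v-p)''''=\psi''=\theta w/\sigma^2$ and $\bar\lambda''''=\bar\ell-\delta_0$. Integration by parts in $t$ gives

$$\begin{aligned}
\sigma^{-2}([\bar\ell]v-v)&=\sigma^{-2}[\bar\ell](\sigma^2w)-w+\theta\sigma^2[\bar\lambda](w/\sigma^2),\\
[\bar\ell]v''-v''&=[\bar\ell]b-b+\theta\sigma^2[\bar\lambda''](w/\sigma^2),\\
[\bar\lambda]b&=\sigma^{-2}[\bar\lambda''](\sigma^2w).
\end{aligned}$$

By (5.5), cancelling the inner and outer powers of $\sigma$ in any term on the right causes a pointwise error $O(N\varepsilon Aw)$. Put $R=\bar v-v$. Combining these identities with (5.8) and (5.9) yields

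$$\big\|R/\sigma^2-([J]w-w)\big\|+\big\|R''-([J]b-b)\big\|\le C\varepsilon^{1/4}D.\tag{5.10}$$

*Step 4: the energy.* By (5.10), $R\in\mathcal H$. Take $q=R$ in (5.6) and use (5.10) and Lemma 3:

$$\begin{aligned}
e(\bar v)^2-e(v)^2&=2(\omega,R'')+\|R''\|^2\\
&=\|b+R''\|^2-\|b\|^2+2\theta(w,R/\sigma^2)\\
&\le-(1-\rho^2)\|b\|^2-2\theta(1-\rho)\|w\|^2+C\varepsilon^{1/4}D^2\\
&\le-cD^2.
\end{aligned}$$

Together with Lemma 1(b), this shows that $\bar v\in\mathcal V_M$. Finally,

$$\int|1/\bar v-1/v|\le\|R/v\|\,\|1/\bar v\|\le C\varepsilon^2\|R/\sigma^2\|\le C\varepsilon^2D.\qquad∎$$

We now restore the tails of the kernel. Put

$$\kappa=\kappa(\varepsilon)=E|1+\varepsilon Z|=1+2E(\varepsilon Z-1)_+.$$

Far from the origin one step is nearly multiplication by $1+\varepsilon Z$, so $\kappa$ is the tail factor suggested by the product lemma of Breiman (1965).

The symbol $\beta(\varepsilon)$ will denote a nonnegative bound, uniform over $\mathcal V_M$, which is $O(\varepsilon^s)$ for every $s$ and is zero if $k$ has compact support. It may change from line to line. In particular, $\kappa-1\le\beta(\varepsilon)$.

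**Lemma 5.** Let $v\in\mathcal V_M$, $\tilde v=1/S_kv$ and $v_+(x)=\tilde v(\kappa x)/\kappa$. Then

$$e(v_+)\le e(\bar v)+\beta(\varepsilon),\qquad\int|1/\tilde v-1/\bar v|\le\beta(\varepsilon).$$

*Proof.* Put $r=k_\varepsilon-\bar k_\varepsilon$ and $\Gamma(u,\nu)=\nu^{-3/2}r(u/\sqrt\nu)$. Then

$$H(y):=\frac1{\tilde v(y)}-\frac1{\bar v(y)}=\int\Gamma(y-x,v(x))dx.$$

Each seminorm of $r$ is at most $\beta(\varepsilon)$. Hence, for $\nu\ge cx^2$, $i\le1$ and $j\le2$,

$$|\nu^i\partial_\nu^i\partial_y^j\Gamma(y-x,\nu)|\le\beta(\varepsilon)(\sqrt\nu+|y|)^{-3-j}.\tag{5.11}$$

Integration gives $|H^{(j)}(y)|\le\beta(\varepsilon)\langle y\rangle^{-2-j}$, which proves the second assertion.

For $y\ne0$, the substitution $u=y/x-1$ and the symmetry of $r$ give

$$H_0(y):=\int\Gamma(y-x,x^2)dx=\frac1{y^2}\int|1+u|r(u)du=\frac{\kappa-1}{y^2},$$

where we used $N\varepsilon\le1$. To compare $H$ with $H_0$, use (5.11) with $i=0$ on $|x|\le1$. On $|x|>1$ use the mean value theorem and (5.11) with $i=1$. For $|y|\ge1$ this gives

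$$|y|^{2+j}|(H-H_0)^{(j)}(y)|\le\beta(\varepsilon)\Big\{\frac1{|y|}+\int_{|x|>1}\frac{|v(x)/x^2-1|}{|x|+|y|}dx\Big\}.$$

By Lemma 1 and Hilbert's integral inequality, the expression in braces has bounded norm in $L^2(|y|\ge1)$. Combining this with the bound on $H^{(j)}$ for $|y|\le1$, we obtain

$$\|\langle y\rangle^2H-(\kappa-1)\|_*\le\beta(\varepsilon).$$

Since $\|\bar v/\langle y\rangle^2-1\|_*\le C$, the product inequality gives $\|1+\bar vH-\kappa\|_*\le\beta(\varepsilon)$. Taking reciprocals,

$$\tilde v=\frac{\bar v}{1+\bar vH}=\frac{\bar v}\kappa+\langle y\rangle^2u,\qquad\|u\|_*\le\beta(\varepsilon).$$

Thus $e(v_+)=\kappa^{1/2}\|\tilde v''-2/\kappa\|\le\kappa^{-1/2}e(\bar v)+\beta(\varepsilon)$, and $\kappa\ge1$. ∎

### 5.4 Proofs of Theorems 2 and 3

Put

$$v_m(x)=\frac1{\pi a_mf_m(\mu+a_mx)},\qquad e_m=e(v_m),\qquad\varepsilon_m=h\sqrt{\pi/a_m},\qquad M=1+e_0.$$

By (2.1), $a_{m+1}=\kappa(\varepsilon_m)a_m$. Hence $\varepsilon_m$ is nonincreasing and $v_{m+1}=(v_m)_+$. If $v_m\in\mathcal V_M$, Lemmas 4 and 5 give a number $D_m\ge c\varepsilon_m^2e_m$ with

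$$e_{m+1}^2\le e_m^2-cD_m^2+\beta(\varepsilon_m),\qquad\int|f_{m+1}-f_m|\le C\varepsilon_m^2D_m+\beta(\varepsilon_m).\tag{5.12}$$

In particular, $e_{m+1}^2\le(1-c\varepsilon_m^4)e_m^2+\beta(\varepsilon_m)$. With this $c$, put

$$\beta_*(\varepsilon)=\sup_{t\le\varepsilon}\frac{\beta(t)}{ct^4}.$$

Choose $h_0$ so small that the lemmas apply and $\beta_*(\varepsilon_0)\le1$. Then $e_m\le M$ implies $e_{m+1}\le M$. By Lemma 1(b) and induction, $v_m\in\mathcal V_M$ for all $m$. Iterating the inequality gives, for $i\le m$,

$$e_m^2\le M^2\exp\Big(-c\sum_{j=i}^{m-1}\varepsilon_j^4\Big)+\beta_*(\varepsilon_i).\tag{5.13}$$

Also $\Delta_m\le Ce_m$ by Lemma 1(a).

If $k$ has compact support, then $\kappa=1$ and $\beta_*=0$. This proves Theorem 3(a), and Theorem 2(a) for such kernels.

If $k$ has unbounded support, then $\kappa$ is continuous and exceeds 1 on $(0,\infty)$. The increasing sequence $u_m=\varepsilon_m^{-2}=a_m/(\pi h^2)$ therefore cannot have a finite limit. For every $s>0$, the increments

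$$u_{m+1}^s-u_m^s=u_m^s\{\kappa(\varepsilon_m)^s-1\}$$

are bounded, so $u_m=O(m^{1/s})$. This proves Theorem 3(b). Taking $s=2$ gives $\sum\varepsilon_m^4=\infty$. Letting first $m$ and then $i$ tend to infinity in (5.13) completes the proof of Theorem 2(a).

For the normal kernel, $\kappa(\varepsilon)-1\sim2\varepsilon^3\phi(1/\varepsilon)$ as $\varepsilon\to0$. Hence

$$u_{m+1}-u_m\sim(2/\pi)^{1/2}u_m^{-1/2}e^{-u_m/2}.$$

By the mean value theorem, the increments of $u_m^{1/2}e^{u_m/2}$ tend to $(2\pi)^{-1/2}$. Thus $u_m\sim2\log m$, which is Theorem 3(c).

For Theorem 2(b), note that $a_j\le a\,\kappa(\varepsilon_0)^j\le2a$ for $j\le\varepsilon_0^{-5}$, if $h_0$ is small. Consequently

$$\sum_{j<m}\varepsilon_j^4\ge\tfrac14\min(m\varepsilon_0^4,\varepsilon_0^{-1}).$$

Substituting this in (5.13) with $i=0$ proves (b).

Theorem 2(c) is trivial if $mh^4>1$. Otherwise, summing the first inequality in (5.12) gives $\sum_{j<m}D_j^2\le C$. The second inequality and the Cauchy–Schwarz inequality then give

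$$\int|f_m-f|\le Ch^2\sqrt m+Cmh^4\le C(mh^4)^{1/2}.\qquad∎$$

### 5.5 Proof of Theorem 4

Constants may now depend on $f$, $k$ and $h$. Lemma 1 and the bounds $a\le a_m\le C(m+1)$ give

$$f_m+|f_m'|\le C,\qquad f_m(x)\le C(m+1)\langle x\rangle^{-2}.\tag{5.14}$$

By (C1), there is $B_0$ such that, for all $s,t>0$,

$$\int|k_{h/\sqrt s}-k_{h/\sqrt t}|\le B_0\min(1,|s/t-1|).\tag{5.15}$$

Condition on the generations before the $m$th. Put $\delta_m=\int|f_m^*-f_m|$ and $\zeta=g+(ng)^{-1/2}$. Couple generation $m$, say $X_1,\dots,X_n$, with a sample $X_1',\dots,X_n'$ from $f_m$, so that the pairs are independent and identically distributed and $P(X_i\ne X_i')=\delta_m/2$. Define

$$q(y)=\frac1n\sum_{i=1}^nk_{h/\sqrt{f_m(X_i')}}(y-X_i'),\qquad L(x)=\frac{k(0)}{ng}+\frac1n\sum_{j=2}^nk_g(x-X_j).$$

The process $L$ is independent of $X_1'$, and $\widehat f_g(X_1)=L(X_1)$. Separating the event $X_1\ne X_1'$ and using (5.15), we obtain

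$$E\int|f_{m+1}^*-q|\le\delta_m+B_0\int E\min(f_m,|L-f_m|).$$

Let $\widetilde L$ be defined like $L$, with $X_j'$ in place of $X_j$. Then $\int E|L-\widetilde L|\le\delta_m$. By (5.14), the bias of $\widetilde L(x)$ as an estimator of $f_m(x)$ is $O(g+(ng)^{-1})$, and its variance is $O((ng)^{-1})$. Hence

$$\int E\min(f_m,|L-f_m|)\le\delta_m+\int\min(f_m,C\zeta)\le\delta_m+C(m+1)\zeta^{1/2}.$$

The summands of $q(y)$ are independent, nonnegative and bounded by $C$, with mean $f_{m+1}(y)$. Therefore

$$E\int|q-f_{m+1}|\le\int\min\{2f_{m+1},C(f_{m+1}/n)^{1/2}\}\le Cn^{-1/4}\int f_{m+1}^{3/4}\le C(m+1)\zeta^{1/2}.$$

Combining these bounds and removing the conditioning gives

$$E\delta_{m+1}\le(1+B_0)E\delta_m+C(m+1)\zeta^{1/2},\qquad\delta_0=0.$$

This proves the first assertion with $B=2+B_0$. If $g=n^{-\alpha}$, then $\zeta$ is bounded by a multiple of a negative power of $n$. Thus $B^m\zeta^{1/2}\to0$ for $m\le c_0\log n$ and small $c_0$. The second assertion now follows from Theorem 2(a). ∎
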